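# Dimension-Free Privacy Guarantees for Stochastic Gradient Langevin Dynamics in Fixed-Point Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergent privacy bounds for noisy stochastic gradient descent require hidden iterates, and the secure computation protocols that hide the iterates also round them to a grid. We determine what this rounding costs for smooth and strongly convex losses. Let $\sigma^2$ be the temperature, and let the grid spacing $h$ be a few bits below the noise of one step. We prove that the bounds given by amplification by iteration survive with almost unchanged constants, up to an additive term of order $h^2\tau/\sigma^2$ times the logarithm of the condition number. Here $\tau$ is the trace of the non-constant part of the Hessian. This term involves neither the dimension, nor the step size, nor the number of iterations. It vanishes for quadratic losses, and for logistic regression it does not depend on the number of features. Last, we show that the order $h^2\tau/\sigma^2$ is attained at every step size.

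## 1. Introduction

Noisy stochastic gradient descent is usually accounted for by composition (Abadi et al., 2016), and its Rényi privacy bound then grows linearly with the number of iterations. If only the last iterate is released and the loss is smooth and strongly convex, the privacy loss stays bounded. Chourasia et al. (2021) proved this for full batches. Ye & Shokri (2022) and Altschuler & Talwar (2022) treated minibatches, and Bok et al. (2024) found the exact full-batch constant by refining the shift argument of Feldman et al. (2018).

Ryffel et al. (2022) study the minibatch algorithm under the name DP-SGLD and apply it to logistic regression. They point to a setting where the iterates really are hidden, namely secure multi-party computation. This setting has a feature that none of these analyses models. The protocols use fixed-point numbers (Knott et al., 2021), so every iterate is rounded to a grid $h\mathbb Z^d$. *Which property of the loss decides how fine this grid must be?*

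For composition the question does not arise, since rounding after the noise is post-processing; see Kalinin & Pagh (2026) for recent work on discretized Gaussian mechanisms. Convergent bounds, however, rest on contraction, and rounding is not a contraction. Shin & Park (2026) show that it degrades the stability of noiseless gradient descent, and Zhang et al. (2022) study its effect on Langevin sampling. The closest privacy analysis we know of is that of Bravo et al. (2025), which allows non-contractive maps. Rounding can add $h\sqrt d$ to the distance between two points. Paying for this at each step adds to the Rényi privacy loss of order $\alpha$ about

$$\frac{\alpha h^2d}{2\eta^2\lambda\sigma^2},\tag{1}$$

where $\eta$ is the step size and $\lambda$ the strong convexity constant.

**Contributions.** We show that the relevant quantity is not the dimension but the trace $\tau$ of the non-constant part of the Hessian. In detail:

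- We construct a coupling under which noise followed by rounding is almost non-expansive, with probability one and in every dimension. It applies to truncation, nearest rounding and stochastic rounding, and needs no change to the algorithm.
- We deduce that (1) can be replaced by $O(\alpha\Lambda h^2\tau/\sigma^2)$, where $\Lambda=4+\log(\beta/\lambda)$ and $\beta$ is the smoothness constant. The exact-arithmetic term keeps its constant up to a factor arbitrarily close to one.
- We prove a lower bound of order $h^2\tau/\sigma^2$ for every step size $\eta\le1/\beta$, once this quantity exceeds a logarithmic threshold.
- For logistic regression, we obtain a precision requirement that does not depend on the number of features.

Note that Ye & Shokri (2022) found a flaw in the log-Sobolev lemma behind the minibatch bound of Ryffel et al. Our proofs do not use that lemma.

## 2. Preliminaries

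**Definition 2.1** (Rényi differential privacy; Mironov, 2017). For $\alpha>1$, let $R_\alpha(P\,\|\,P')=\frac1{\alpha-1}\log\mathbb E_P[(dP/dP')^{\alpha-1}]$. An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-RDP if $R_\alpha(\mathcal A(\mathcal D)\,\|\,\mathcal A(\mathcal D'))\le\varepsilon$ for all datasets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record.

Throughout, each loss $\ell(\cdot,\mathbf x)$ is $\lambda$-strongly convex and $\beta$-smooth on $\mathbb R^d$, and $\|\nabla\ell(\theta,\mathbf x)-\nabla\ell(\theta,\mathbf x')\|\le2L$ for all $\theta,\mathbf x,\mathbf x'$. This covers smooth convex $L$-Lipschitz losses with a ridge penalty.

**Definition 2.2** (Curvature spread). The loss has *spread at most $\tau$* if for every record $\mathbf x$ there are symmetric matrices $A_{\mathbf x}\succeq\lambda I$ and $0\preceq H_{\mathbf x}\preceq\beta I$ such that $\operatorname{tr}H_{\mathbf x}\le\tau$ and

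$$A_{\mathbf x}\preceq\nabla^2\ell(\theta,\mathbf x)\preceq A_{\mathbf x}+H_{\mathbf x}\quad\text{for almost every }\theta.$$

One can always take $\tau=\beta d$. For quadratic losses one can take $\tau=0$.

**Definition 2.3** (Rounding). For thresholds $u\in[0,1)^d$, let $Q_u(x)_i=h\lfloor x_i/h+u_i\rfloor$.

The choice $u_i=0$ is truncation, $u_i=1/2$ is nearest rounding, and independent uniform $u_i$ give stochastic rounding.

**Definition 2.4** (Shift cost). Let $\rho\in[0,1)$ and $\Delta_0,\dots,\Delta_{K-1}\ge0$. A schedule $\bar a\in\mathbb R_+^K$ is *admissible* if the recursion $p_{-1}=0$, $p_k=(\rho p_{k-1}+\Delta_k-\bar a_k)_+$ ends at $p_{K-1}=0$. We write $S_\rho$ for the least Euclidean norm of an admissible schedule.

In exact arithmetic, consider $\rho$-contractive steps with sensitivities $\Delta_k$ and noise $\mathcal N(0,s^2I)$. The shift argument bounds their privacy loss by $\alpha S_\rho^2/(2s^2)$ (Feldman et al., 2018; Bok et al., 2024). This is the bound that we carry over to the grid.

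## 3. Privacy analysis of rounded noisy stochastic gradient descent

Let $\mathcal L_k$ be the average loss over the batch $\mathcal B_k$ of size $m$, and let $s=\sqrt{2\eta\sigma^2}$. We consider the unconstrained, regularized form of DP-SGLD.

> **Algorithm 1: fixed-point DP-SGLD**
>
> **Input:** dataset $\mathcal D$, batches $\mathcal B_k$, thresholds $u_k$, initial point $\theta_0\in h\mathbb Z^d$.
>
> **For** $k=0,\dots,K-1$: draw $Z_k\sim\mathcal N(0,I_d)$ and set $\theta_{k+1}=Q_{u_k}\big(\theta_k-\eta\nabla\mathcal L_k(\theta_k)+sZ_k\big)$.
>
> **Output:** $\theta_K$.

The batch indices, the thresholds and $\theta_0$ are independent of the data and of the noise. They may be public. Since $e^{(\alpha-1)R_\alpha}$ is jointly convex, we condition on them until Corollary 3.2. We fix datasets $\mathcal D,\mathcal D'$ that differ at index $i_0$, and we put $\Delta_k=\frac{2\eta L}m\mathbf 1\{i_0\in\mathcal B_k\}$.

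In this section we assume $\eta\le1/\beta$, we fix a tolerance $\gamma\in(0,\frac12]$, and we assume

$$h\le\pi s\sqrt{\frac{\gamma}{\log(8/(\gamma\eta\lambda))}}.\tag{2}$$

For example, $h=s/16$ is allowed when $\gamma=0.01$ and $\eta\lambda=10^{-5}$, in any dimension. We write $\rho=1-(1-\gamma)\eta\lambda$.

The proof has three steps. We attach to each iterate a real-valued companion, built from part of the noise of the *next* step. We show that the companions of two runs contract. We then steer one run onto the other and pay for the steering by a change of measure.

### 3.1. Tracing process for fixed-point DP-SGLD

Split the noise variance as $t^2=\gamma s^2$ and $r^2=(1-\gamma)s^2$. For independent standard Gaussian vectors $Z,V$, let $\mathsf K_u(x)$ be the law of the pair

$$\theta=Q_u(x+rZ),\qquad w=\theta+tV.$$

Let $A_k,H_k$ be the averages of $A_{\mathbf x},H_{\mathbf x}$ over the batch $\mathcal B_k$ of $\mathcal D$, and let $M_k=I-\eta A_k$. Then $0\preceq M_k\preceq(1-\eta\lambda)I$. The *tracing process* starts from $w_0=\theta_0+tV_0$. At step $k$ it draws a fresh $\xi_k\sim\mathcal N(0,t^2(I-M_k^2))$ and sets

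$$x_k=\theta_k-\eta\nabla\mathcal L_k(\theta_k)+M_k(w_k-\theta_k)+\xi_k,\qquad(\theta_{k+1},w_{k+1})\sim\mathsf K_{u_k}(x_k).\tag{3}$$

The noise added before the $k$-th rounding is $tM_kV_k+\xi_k+rZ_k$. These vectors are independent with law $\mathcal N(0,s^2I)$. Hence $(\theta_k)$ has exactly the law of Algorithm 1. The same holds on $\mathcal D'$ with the same matrices $M_k$.

**Lemma 3.1** (Coupling through the grid). For all $u,x,x'$ there is a coupling of $(\theta,w)\sim\mathsf K_u(x)$ and $(\theta',w')\sim\mathsf K_u(x')$ such that:

1. $\|w-w'\|\le(1+\gamma\eta\lambda)\|x-x'\|$ almost surely;
2. the vector $e=(\theta-\theta')-(w-w')$ has independent, centered coordinates in $[-h,h]$.

The coupling is measurable in $(x,x')$, and the two pairs coincide if $x=x'$.

*Sketch of proof.* We use quantile couplings in each coordinate. By Poisson summation, the quantiles of $w$ move at almost unit speed when $x$ moves, even far in the tails. Complete proofs for this section are in Appendix A.

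Two grid points cannot differ by a fraction of $h$. The coupling stores that fraction in $w-w'$, that is, in the noise of the next step. This resembles error feedback (Stich et al., 2018), except that the memory exists only in the analysis. The use of Poisson summation to show that Gaussian noise hides a lattice is classical (Widrow & Kollár, 2008; Micciancio & Regev, 2007).

### 3.2. Privacy erosion in the tracing process

We run (3) on $\mathcal D$ and $\mathcal D'$ with the same $w_0$ and the same $\xi_k$. The second run is steered: its next pair is drawn from $\mathsf K_{u_k}(x_k'+a_k)$, where the shift $a_k$ depends on the past. The two draws are coupled by Lemma 3.1. Put

$$z_k=w_k-w_k',\qquad e_k=\theta_k-\theta_k'-z_k,\qquad b_k=\eta\,e_k^\top H_ke_k.$$

**Lemma 3.2** (One step). Almost surely,

$$\|x_k-x_k'\|\le\Delta_k+\min\Big\{\sqrt{(1-\eta\lambda)^2\|z_k\|^2+b_k},\ (1-\eta\lambda)\|z_k\|+\sqrt{\eta\beta b_k}\Big\}.$$

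The discrepancy $e_k$ can have norm of order $h\sqrt d$, but it enters only through $b_k$, whose mean is at most $\eta h^2\tau$.

**Lemma 3.3** (Total shift). The shifts can be chosen so that $\theta_K=\theta_K'$ and $(\sum_k\|a_k\|^2)^{1/2}\le S_\rho+\sqrt W$, where the random variable $W\ge0$ satisfies

$$\log\mathbb E\,e^{\zeta W}\le4\zeta\eta\Lambda h^2\tau\qquad\text{whenever }0\le8\zeta(\eta\beta h)^2\le1.$$

The schedule that absorbs the terms $b_k$ adapts the one found by Bravo et al. (2025) for deterministic errors under a square root.

### 3.3. Privacy guarantee for fixed-point DP-SGLD

**Theorem 3.1** (Privacy guarantee for fixed-point DP-SGLD). Let the loss have spread at most $\tau$, let $\eta\le1/\beta$, and assume (2). For every $d$, every $K$, every batch sequence and every order $1<\alpha\le\gamma s/(4\eta\beta h)$, Algorithm 1 satisfies

$$R_\alpha\big(\mathcal A(\mathcal D)\,\|\,\mathcal A(\mathcal D')\big)\le\frac{\alpha}{(1-\gamma)^3}\left(\frac{S_\rho^2}{2s^2}+\frac{\Lambda}{\gamma}\cdot\frac{h^2\tau}{\sigma^2}\right).$$

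If $\tau=0$, this holds for all $\alpha>1$.

*Sketch of proof.* The steered run on $\mathcal D'$ ends at the output of the run on $\mathcal D$. A Gaussian change of measure removes the steering, and Lemma 3.3 bounds its cost.

**Corollary 3.1** (Full batches). If moreover $m=n$, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with

$$\varepsilon=\frac{\alpha}{(1-\gamma)^3}\left(\frac{\eta L^2}{n^2\sigma^2}\,\frac{1+\rho}{1-\rho}\,\frac{1-\rho^K}{1+\rho^K}+\frac{\Lambda h^2\tau}{\gamma\sigma^2}\right)\le\frac{\alpha}{(1-\gamma)^4}\left(\frac{2L^2}{\lambda n^2\sigma^2}+\frac{\Lambda h^2\tau}{\gamma\sigma^2}\right).$$

As $\gamma\to0$, the first term of $\varepsilon$ tends to the optimal exact-arithmetic bound of Bok et al. (2024).

**Corollary 3.2** (Random batches). Let the batches be independent uniform subsets of size $m$, and put $\Lambda'=\log(6/(\eta\lambda))$. Assume the hypotheses of Theorem 3.1 with $\gamma=\frac12$, and $64\alpha(\alpha-1)\eta L^2\Lambda'\le m^2\sigma^2$. Then for every $K$, Algorithm 1 is $(\alpha,\varepsilon)$-RDP with

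$$\varepsilon=\frac{64\alpha L^2}{\lambda n^2\sigma^2}\Big(4+\frac nm\eta\lambda\Lambda'\Big)+\frac{16\alpha\Lambda h^2\tau}{\sigma^2}.$$

**Discussion.** When $\eta\lambda\Lambda'\le m/n$, the first term of Corollary 3.2 has the batch-independent order announced by Ryffel et al. (2022).

For fixed $\gamma$, the rounding term is smaller than (1) by a factor of order $d/(\eta^2\lambda\tau\Lambda)$. Even for the worst spread $\tau=\beta d$, this factor is of order $(\beta/\lambda)/((\eta\beta)^2\Lambda)$. For quadratic losses the rounding term is zero.

The effect of stochastic rounding on utility is also small. It adds a centered error of variance at most $h^2/4$ per coordinate, so second-moment recursions for $\|\theta_k-\theta^*\|^2$ hold with $s^2+h^2/4$ in place of $s^2$.

Algorithm 1 treats the arithmetic inside a step as exact. An error of norm at most $\varrho$ in the computed gradient step would add $2\varrho$ to each $\Delta_k$.

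## 4. Tightness analysis for rounded noisy stochastic gradient descent

We now show that the rounding term cannot be removed, however small the step size. The algorithm sees gradients only on the grid, and there they need not look like gradients.

**Lemma 4.1** (Vector fields on a grid). Let $\mathcal S\subset h\mathbb Z^d$, and let $G:\mathcal S\to\mathbb R^d$ be $\frac\beta{32}$-Lipschitz with $\|G(\theta)\|_\infty\le\frac{\beta h}{32}$. There is a $\frac\beta4$-strongly convex, $\frac{3\beta}4$-smooth function $f$ on $\mathbb R^d$ with $\nabla f(\theta)=\frac\beta2\theta-G(\theta)$ on $\mathcal S$.

Write $\Gamma^2=h^2\tau/\sigma^2$, and let $\mu=\eta L/(ns)$ be the mean signal-to-noise ratio of one record in one step.

**Theorem 4.1** (Lower bound at every step size). There are universal constants $c_0,C_0>0$ with the following property. Let the batches be independent uniform subsets of size $m$. Let the threshold entries be i.i.d. with any law, possibly constant, and independent of the batches. Assume $\lambda\le\beta/4$, $\eta\le1/\beta$, $\tau\le\beta d/2$, and

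$$\frac{\eta L}m\le s,\qquad\mu^2\le\eta\beta,\qquad\frac hs\le c_0\min\Big\{\mu,\frac1{\sqrt{\log(2d)}}\Big\},\qquad\Gamma^2\ge C_0\log\frac2\mu.$$

Then there are a loss with spread at most $\tau$, an initial point and neighboring datasets $\mathcal D_\pm$ such that, whenever $C_0\le K\mu^2\le\Gamma^2$, a test based on $\theta_K$ identifies the dataset with both error probabilities at most $e^{-c_0K\mu^2}$. Moreover, for all $\alpha>1$,

$$R_\alpha\big(\mathcal A(\mathcal D_+)\,\|\,\mathcal A(\mathcal D_-)\big)\ge c_0K\mu^2.$$

*Sketch of proof.* We use Lemma 4.1 to build an odometer from linear statistics of $\theta$. One statistic $y$ is pushed by the differing record. Two others turn on a circle at angular speed proportional to $y$, and the rest record the unwrapped angle $\phi$. Then $\phi+y$ is a random walk with no restoring force, and its drift reveals the record. The complete proof is in Appendix B.

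Annamalai (2024) stores information in the iterates by means of a non-convex loss. Here the loss has condition number at most 3.

For full batches, composition gives $R_\alpha\le2\alpha K\mu^2$, so it is tight up to a constant until it reaches $\Gamma^2$. For $m=n$ and $\lambda=\beta/4$, the hypotheses of Theorem 4.1 imply those of Corollary 3.1 with $\alpha=2$ and $\gamma=\frac12$. In this regime the worst-case privacy loss of order 2, over all losses and all $K$, is therefore

$$\Theta\big(h^2\tau/\sigma^2\big).$$

## 5. Application to logistic regression

Consider $C$ classes, features $\mathbf x\in\mathbb R^p$ with $\|\mathbf x\|\le X$, and

$$\ell(\mathbf W,(\mathbf x,y))=-\log\operatorname{softmax}(\mathbf W\mathbf x)_y+\tfrac\lambda2\|\mathbf W\|^2,\qquad d=Cp.$$

**Lemma 5.1** (Constants for logistic regression). One can take $L=\sqrt2X$, $\beta=\lambda+X^2/2$ and $\tau=(C-1)X^2/2$.

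*Proof.* With $\mathbf q=\operatorname{softmax}(\mathbf W\mathbf x)$, the cross-entropy has gradient $(\mathbf q-\mathbf e_y)\mathbf x^\top$ and Hessian $(\operatorname{diag}\mathbf q-\mathbf q\mathbf q^\top)\otimes\mathbf x\mathbf x^\top$. By Böhning (1992), $0\preceq\operatorname{diag}\mathbf q-\mathbf q\mathbf q^\top\preceq\frac12(I_C-\frac1C\mathbf 1\mathbf 1^\top)$. Take $A_{\mathbf x}=\lambda I$ and $H_{\mathbf x}=\frac12(I_C-\frac1C\mathbf 1\mathbf 1^\top)\otimes\mathbf x\mathbf x^\top$. ∎

Let $\eta=1/(2\beta)$, and keep $b$ bits below the noise level, so that $h=2^{-b}s$. Then

$$h^2\tau/\sigma^2\le(C-1)\,4^{-b},$$

whatever the number of features.

As an illustration, take $C=10$ and $\beta/\lambda=5.5\cdot10^4$, a condition number reported by Ryffel et al. (2022) for CIFAR10. With $\gamma=0.01$, $b=13$ and $\alpha\le40$, the last bound of Corollary 3.1 increases the exact-arithmetic term by about 4% and adds at most $2.1\cdot10^{-4}\alpha$. At the same precision and with $p=512$, the term (1) is about $8.4\alpha$.

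## 6. Conclusion

Hidden-state privacy survives the rounding of the iterates, at a price set by the trace of the non-constant part of the Hessian. Two gaps remain between our bounds. One is the factor $\log(\beta/\lambda)$. The other is the range $\Gamma^2\lesssim\log(2/\mu)$, where we do not know whether the additive term is necessary. We have not treated projections or varying step sizes.

## A. (Proofs) Privacy analysis of rounded noisy stochastic gradient descent

Let $\varphi_v$ and $\Phi_v$ be the density and distribution function of $\mathcal N(0,v^2)$. Poisson summation gives, for every real $c$,

$$\Big|\sum_{j\in\mathbb Z}\varphi_v(j-c)-1\Big|\le\epsilon(v):=2\sum_{j\ge1}e^{-2\pi^2j^2v^2}.\tag{4}$$

### Proof of Lemma 3.1

We couple the coordinates independently, so it suffices to treat $d=1$. Rescale so that $h=1$, and absorb $u$ into $x$, so that $Q$ is the floor function. Then $\theta=j$ has probability $p_j(x)=\int_0^1\varphi_r(j+y-x)\,dy$, and $w$ has distribution function $F(x,w)=\sum_jp_j(x)\Phi_t(w-j)$.

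We have $p_j'(x)=\varphi_r(j-x)-\varphi_r(j+1-x)$. Differentiating, and summing by parts in the second line,

$$\begin{aligned}\partial_wF&=\int_0^1\sum_j\varphi_r(j+y-x)\,\varphi_t(w-j)\,dy,\\-\partial_xF&=\int_0^1\sum_j\varphi_r(j-x)\,\varphi_t(w+y-j)\,dy.\end{aligned}$$

Put $v=rt/s$. For all real $a,b$,

$$\varphi_r(j-a)\,\varphi_t(b-j)=\varphi_s(b-a)\,\varphi_v\Big(j-\frac{t^2a+r^2b}{s^2}\Big).$$

In both integrals $b-a=w-x+y$. By (4), both therefore lie within a factor $1\pm\epsilon(v)$ of the same number $\int_0^1\varphi_s(w-x+y)\,dy$.

Since $v^2\ge\gamma s^2/2$, condition (2) gives $q:=e^{-2\pi^2v^2}\le\gamma\eta\lambda/8\le1/16$. Also $\epsilon(v)\le2q/(1-q)$. Hence, for all $x$ and $w$,

$$0<\frac{-\partial_xF}{\partial_wF}\le\frac{1+q}{1-3q}\le1+8q\le1+\gamma\eta\lambda.$$

Let $U_1,U_2$ be independent and uniform on $(0,1)$. Define $w(x)$ by $F(x,w(x))=U_1$. By the implicit function theorem, $w(\cdot)$ is increasing and $(1+\gamma\eta\lambda)$-Lipschitz. Moreover $w(x+1)=w(x)+1$.

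Given $w$, the law of $\theta$ is $\pi_{x,w}(j)\propto p_j(x)\varphi_t(w-j)$. We have $p_j(x)=p_0(x-j)$, and both $p_0$ and $\varphi_t$ are log-concave. So the ratio $\pi_{x,w}(j+1)/\pi_{x,w}(j)$ is nondecreasing in $x$ and in $w$, and $\pi_{x,w}$ is stochastically nondecreasing in both. Let $\theta(x)$ be the $U_2$-quantile of $\pi_{x,w(x)}$. Then $(\theta(x),w(x))$ has the required law, $\theta(\cdot)$ is nondecreasing, and $\theta(x+1)=\theta(x)+1$.

Use the same $U_1,U_2$ for $x$ and $x'$. The first claim is the Lipschitz bound. For the second, choose an integer $j$ with $x'+j\le x\le x'+j+1$. Both $\theta(x)-\theta(x')$ and $w(x)-w(x')$ lie in $[j,j+1]$, so $|e|\le1$. Finally $\mathbb Ee=0$, because $w-\theta$ and $w'-\theta'$ both have law $\mathcal N(0,t^2)$. ∎

### Proof of Lemma 3.2

There is a symmetric matrix $\bar H$ with $0\preceq\bar H\preceq H_k$ and $A_k+\bar H\preceq\beta I$ such that

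$$\nabla\mathcal L_k(\theta_k)-\nabla\mathcal L_k(\theta_k')=(A_k+\bar H)(\theta_k-\theta_k').$$

For a $C^2$ loss, integrate the Hessian along the segment. In general, mollify and extract a convergent subsequence of matrices.

Put $B=\eta\bar H$. Then $0\preceq B\preceq M_k$, since $\eta\beta\le1$. The gradient steps of $\mathcal D$ and $\mathcal D'$ at $\theta_k'$ differ by a vector $\delta$ with $\|\delta\|\le\Delta_k$. By (3),

$$x_k-x_k'=(M_k-B)(z_k+e_k)-M_ke_k+\delta=(M_k-B)z_k-Be_k+\delta.$$

For a unit vector $v$, the Cauchy–Schwarz inequality for the positive semidefinite form $(M_k-B)\oplus B$ gives

$$\langle v,(M_k-B)z_k-Be_k\rangle^2\le(v^\top M_kv)\big(z_k^\top(M_k-B)z_k+e_k^\top Be_k\big)\le(1-\eta\lambda)^2\|z_k\|^2+b_k.$$

This proves the first bound. The second follows from $\|Be_k\|^2\le\|B\|\,e_k^\top Be_k\le\eta\beta b_k$. ∎

### Proof of Lemma 3.3

*The shifts.* Let $J=\lfloor1/(\eta\beta)\rfloor$. Split $b_k$ into $b_k^{\rm early}=b_k\mathbf 1\{K-k>J\}$ and $b_k^{\rm late}=b_k\mathbf 1\{K-k\le J\}$. With $j=K-k$, define

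$$P_k=\Big(\sum_{i=0}^{j-1}\rho^{-2i}\Big)^{-1}\le\frac{\rho^{j-1}}j,\tag{5}$$

where the bound is the AM–GM inequality. Starting from $q_{-1}=0$, set

$$v_k=\big(\rho^2q_{k-1}^2+b_k^{\rm early}\big)^{1/2},\qquad q_k=(1-P_k)v_k.$$

Let $\bar a$ be an admissible schedule of norm $S_\rho$, with its sequence $(p_k)$. Let $a_k$ point in the direction of $x_k-x_k'$, with length

$$\min\Big\{\|x_k-x_k'\|,\ \bar a_k+P_kv_k+\sqrt{\eta\beta b_k^{\rm late}}\Big\}.$$

*The runs meet.* Put $d_k=\|x_k-x_k'-a_k\|$ and $d_{-1}=0$. We show by induction that $d_k\le p_k+q_k$. We have $z_0=0$, and Lemma 3.1 gives $(1-\eta\lambda)\|z_k\|\le\rho d_{k-1}$. Lemma 3.2 and the inequality $\sqrt{(x+y)^2+b}\le x+\sqrt{y^2+b}$ for $x,y,b\ge0$ then give

$$\|x_k-x_k'\|\le\Delta_k+\rho p_{k-1}+v_k+\sqrt{\eta\beta b_k^{\rm late}}.$$

Subtracting $\|a_k\|$ completes the induction. Since $p_{K-1}=0$ and $P_{K-1}=1$, we get $d_{K-1}=0$, and so $\theta_K=\theta_K'$.

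*The cost.* For $k\le K-2$ we have $\rho^2P_{k+1}=P_k/(1-P_k)$. Therefore

$$P_k^2v_k^2=P_kv_k^2-\rho^2P_{k+1}q_k^2=P_kv_k^2-P_{k+1}v_{k+1}^2+P_{k+1}b_{k+1}^{\rm early}.$$

Summing gives $\sum_kP_k^2v_k^2=\sum_kP_kb_k^{\rm early}$. Let $\omega_k=P_k$ if $K-k>J$, and $\omega_k=\eta\beta$ otherwise. By Minkowski's inequality,

$$\Big(\sum_k\|a_k\|^2\Big)^{1/2}\le S_\rho+\sqrt W,\qquad W:=2\sum_k\omega_kb_k.$$

By (5), $\omega_k\le\eta\beta$ for all $k$. Let $N=\lceil2/(\eta\lambda)\rceil$. Then $N/J\le6\beta/\lambda$ and $N(1-\rho)\ge1$, so

$$\sum_k\omega_k\le1+\log\frac NJ+\frac1{N(1-\rho)}\le\Lambda.$$

*The exponential moment.* Given the past before it is drawn, $e_k$ satisfies $\mathbb Ee^{\langle y,e_k\rangle}\le e^{h^2\|y\|^2/2}$, by Lemma 3.1 and Hoeffding's lemma. As in Hsu et al. (2012), we integrate this over $y=\sqrt{2\nu}H_k^{1/2}g$ with $g$ standard Gaussian. For $0\le4\nu h^2\beta\le1$ we obtain, conditionally,

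$$\mathbb E\,e^{\nu e_k^\top H_ke_k}\le\det(I-2\nu h^2H_k)^{-1/2}\le e^{2\nu h^2\tau}.$$

Apply this successively for $k=K-1,\dots,0$ with $\nu=2\zeta\eta\omega_k\le2\zeta\eta^2\beta$. ∎

### Proof of Theorem 3.1

We realize each coupled step as follows. Draw fresh standard Gaussians $Z_k',V_{k+1}'$, and set

$$\theta_{k+1}'=Q_{u_k}(x_k'+a_k+rZ_k'),\qquad w_{k+1}'=\theta_{k+1}'+tV_{k+1}'.$$

Then draw $(\theta_{k+1},w_{k+1})$ from its conditional law under the coupling. Call the joint law $\mathbb P$. Under $\mathbb P$ the unprimed run follows (3), so $\theta_K'=\theta_K$ has the law of $\mathcal A(\mathcal D)$.

Put $Y=\sum_k\langle a_k,Z_k'\rangle/r$ and $\Sigma=\sum_k\|a_k\|^2/r^2$, and define $d\mathbb P'=e^{-Y-\Sigma/2}\,d\mathbb P$. Each $a_k$ is determined before $Z_k'$ is drawn. So under $\mathbb P'$ the vector $Z_k'+a_k/r$ is standard Gaussian given the past, and all other conditional laws are unchanged. Thus $\theta_K'$ has the law of $\mathcal A(\mathcal D')$ under $\mathbb P'$. By data processing, it suffices to bound $R_\alpha(\mathbb P\,\|\,\mathbb P')$.

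Let $\alpha'=\alpha-1$, $p=1/(1-\gamma)$ and $q=1/\gamma$. We have $\mathbb Ee^{p\alpha'Y-p^2\alpha'^2\Sigma/2}=1$. Hölder's inequality and $p\alpha'+1\le p\alpha$ give

$$R_\alpha(\mathbb P\,\|\,\mathbb P')=\frac1{\alpha'}\log\mathbb E\,e^{\alpha'(Y+\Sigma/2)}\le\frac1{q\alpha'}\log\mathbb E\,e^{pq\alpha\alpha'\Sigma/2}.$$

By Lemma 3.3 and $r^2=s^2/p$, we have $\Sigma\le p(pS_\rho^2+qW)/s^2$. Hence

$$R_\alpha(\mathbb P\,\|\,\mathbb P')\le\frac{p^3\alpha S_\rho^2}{2s^2}+\frac1{q\alpha'}\log\mathbb E\,e^{\zeta W},\qquad\zeta=\frac{p^2q^2\alpha\alpha'}{2s^2}.$$

Since $p\le2$, the assumption on $\alpha$ gives $8\zeta(\eta\beta h)^2\le1$. By Lemma 3.3 and $s^2=2\eta\sigma^2$, the last term is at most $p^2q\alpha\Lambda h^2\tau/\sigma^2$. If $\tau=0$, then $W=0$ and no condition on $\alpha$ is needed. ∎

### Proof of Corollary 3.1

Here $\Delta_k=\Delta=2\eta L/n$. Following Bok et al. (2024), take $\bar a_k=\Delta\frac{1+\rho}{1+\rho^K}\rho^{K-1-k}$. The terms $\rho^{K-1-k}(\Delta-\bar a_k)$ sum to zero and change sign at most once, from positive to negative. Their partial sums are therefore nonnegative, and the schedule is admissible. Its squared norm is $\Delta^2\frac{1+\rho}{1-\rho}\frac{1-\rho^K}{1+\rho^K}$. ∎

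### Proof of Corollary 3.2

A single sensitivity $\Delta_k$ is absorbed by shifts proportional to $\rho^{K-1-i}$ at the steps $i\ge k$, with norm $\Delta_k\sqrt{P_k}$. Adding these schedules gives

$$S_\rho\le\sum_k\Delta_k\sqrt{P_k}=\bar S+X,$$

where $\bar S$ is the mean over the batches and $X$ is centered. Comparison with the binomial series gives $\sum_{j\ge1}x^{j-1}/\sqrt j\le2/\sqrt{1-x}$. With (5) and $1-\sqrt\rho\ge\eta\lambda/4$, this yields

$$\bar S\le\frac{8L\sqrt\eta}{n\sqrt\lambda},\qquad v:=\Big(\frac{2\eta L}m\Big)^2\sum_kP_k\le\frac{4\eta^2L^2\Lambda'}{m^2}.$$

Let $X'$ be an independent copy of $X$. Then $X-X'$ is a weighted sum of independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability at most $2m/n$. Expanding monomials, each of its even moments of positive order is at most $2m/n$ times that of $\mathcal N(0,v)$. By Jensen's inequality, for $4\zeta v\le1$,

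$$\mathbb Ee^{\zeta X^2}\le\mathbb Ee^{\zeta(X-X')^2}\le1+\frac{2m}n\big((1-2\zeta v)^{-1/2}-1\big)\le e^{4\zeta vm/n}.$$

Given the batches, Theorem 3.1 bounds the divergence by $\frac{4\alpha}{\eta\sigma^2}(\bar S^2+X^2)+16\alpha\Lambda h^2\tau/\sigma^2$. We conclude by joint convexity of $e^{(\alpha-1)R_\alpha}$, taking $\zeta=4\alpha(\alpha-1)/(\eta\sigma^2)$. ∎

## B. (Proofs) Tightness analysis for rounded noisy stochastic gradient descent

### Proof of Lemma 4.1

We use the following extension theorem (Azagra et al., 2018). Suppose numbers $g_\theta$ and vectors $v_\theta$, indexed by an arbitrary subset of $\mathbb R^d$, satisfy

$$g_{\theta'}\ge g_\theta+\langle v_\theta,\theta'-\theta\rangle+\frac1{2M}\|v_{\theta'}-v_\theta\|^2\quad\text{for all }\theta,\theta'.$$

Then they are the values and gradients of a convex $M$-smooth function $g$ on $\mathbb R^d$.

Take $M=\beta/2$, $g_\theta=\frac\beta8\|\theta\|^2$ and $v_\theta=\frac\beta4\theta-G(\theta)$. The vector $z=\theta'-\theta$ lies on the grid, so

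$$h\|z\|_1\le\|z\|^2.\tag{6}$$

Consequently

$$g_{\theta'}-g_\theta-\langle v_\theta,z\rangle=\tfrac\beta8\|z\|^2+\langle G(\theta),z\rangle\ge\tfrac{3}{32}\beta\|z\|^2\ge\big(\tfrac9{32}\big)^2\beta\|z\|^2\ge\tfrac1\beta\|v_{\theta'}-v_\theta\|^2.$$

The theorem applies, and $f=g+\frac\beta8\|\cdot\|^2$ has the required properties. ∎

### Proof of Theorem 4.1

Below, $c$ and $C$ are universal constants that do not depend on $c_0$ or $C_0$. We first fix a small constant $c_1$, then take $c_0$ small, and finally take $C_0$ large. Note that $\mu\le1$.

**Step 1: coordinates.** Let $K^*=\lfloor\Gamma^2/\mu^2\rfloor$. The hypotheses give

$$\frac\tau\beta=\frac{\Gamma^2s^2}{2\eta\beta h^2}\ge\frac{K^*}{2c_0^2}.$$

Choose a power of two $d_0\in(\tau/\beta,2\tau/\beta]$. On the last $d-d_0$ coordinates the loss is $\frac\beta4\|\cdot\|^2$. These coordinates contribute no spread, and we ignore them from now on.

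Let $U$ consist of $2K^*+4$ non-constant rows of the normalized Sylvester–Hadamard matrix of order $d_0$. These rows are orthonormal, are orthogonal to $\mathbf 1$, and have entries $\pm d_0^{-1/2}$. Set

$$R=c_1h\sqrt{d_0},\qquad a=\frac{\eta\beta}2,\qquad\varsigma=\frac sR,\qquad\text{so that}\quad\frac a{\varsigma^2}\ge\frac{c_1^2\Gamma^2}4.\tag{7}$$

Identifying $\mathbb R^2$ with $\mathbb C$, write $U\theta/R=(y,v,o)$ with $y\in\mathbb R$, $v\in\mathbb C$ and $o=(o_j)_{|j|\le K^*}$.

Let $\psi_j(\phi)=(1-|\phi-j|)_+$. Say that a grid point has *phase* $\phi\in[-K^*,K^*]$ if

$$|y|\le1,\qquad v=|v|e^{i\phi},\qquad\tfrac12\le|v|\le\tfrac32,\qquad\|o-\psi(\phi)\|_\infty\le\tfrac15.$$

Let $\mathcal S$ be the set of grid points that have a phase.

Take $\theta,\theta'\in\mathcal S$ with phases $\phi,\phi'$, and put $\delta=\|U(\theta-\theta')\|_\infty/R$. If $|\phi-\phi'|\ge3/2$, the integer $j$ nearest to $\phi$ has $\psi_j(\phi)\ge\frac12$ and $\psi_j(\phi')=0$, so $\delta\ge1/10$. Otherwise $|\phi-\phi'|\le\pi|v-v'|\le5\delta$. In both cases

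$$\min\{1,|\phi-\phi'|\}\le10\delta.\tag{8}$$

In particular, the phase is unique.

**Step 2: the loss.** On $\mathcal S$ define

$$F(\theta)=R\Big(0,\ \ e^{i(\phi+ay)}+(1-a)v\,\frac{e^{iay}-1}a,\ \ \psi(\phi)\Big).$$

We have $\|F\|_1\le5R$, so $\|U^\top F\|_\infty\le5c_1h$. The middle component in the bracket is bounded and Lipschitz in $(y,v)$, uniformly in $a$. With (8), this gives

$$\|F(\theta)-F(\theta')\|\le CR\min\{1,\delta\}\le CR\sqrt\delta.$$

By (6), $\delta\le\|\theta-\theta'\|_1/(R\sqrt{d_0})\le c_1\|\theta-\theta'\|^2/R^2$. So $F$ is $C\sqrt{c_1}$-Lipschitz. We fix $c_1$ small enough that Lemma 4.1 applies to $G=\frac\beta2U^\top F$, and we call the resulting function $f$.

Let $U_y$ be the first row of $U$. Define

$$\ell(\theta,\mathbf x)=f(\theta)-L\,\mathbf x\,\langle U_y,\theta\rangle\quad\text{for }\mathbf x\in\{-1,0,1\},\qquad\mathcal D_\pm=(\pm1,0,\dots,0).$$

This loss satisfies the assumptions of Section 2, with spread at most $\beta d_0/2\le\tau$. Whenever $\theta_k\in\mathcal S$ has phase $\phi_k$, Algorithm 1 on $\mathcal D_\pm$ gives

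$$\begin{aligned}y_{k+1}&=(1-a)y_k\pm\mu\varsigma+N_k^y,\\v_{k+1}&=\bar v_k+N_k^v,\qquad\bar v_k:=\big((1-a)|v_k|+a\big)e^{i(\phi_k+ay_k)},\\o_{k+1}&=(1-a)o_k+a\psi(\phi_k)+N_k^o.\end{aligned}\tag{9}$$

The noise $N_k$ is defined for every $k$. It equals $\varsigma UZ_k+U\epsilon_k/R$, where $\epsilon_k$ is the rounding error, plus a centered batch fluctuation in the $y$ coordinate. That fluctuation has size at most $\eta L/(mR)\le\varsigma$.

**Step 3: the noise and the initial point.** Given the past and the batch, the coordinates of $\epsilon_k$ are independent and bounded by $h$. Each is $h$ times a threshold minus $h$ times the fractional part of a Gaussian of variance $s^2/h^2$. By (4), their means differ from a common constant by at most $h\,\epsilon(s/h)\le h/\sqrt d$.

Since $U\mathbf 1=0$, every coordinate of $U\epsilon_k$ has conditional mean at most $h$ in absolute value, and conditional subgaussian norm at most $Ch$. We also have $h/R\le c_0\mu\varsigma$. Hence, given the past, every real coordinate of $N_k$ has subgaussian norm at most $C\varsigma$ and mean at most $c_0\mu\varsigma$ in absolute value.

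To choose $\theta_0$, round $RU^\top(0,1,\psi(0))$ stochastically. By Hoeffding's inequality and a union bound, some outcome changes each coordinate of $U\theta$ by at most $Ch\sqrt{\log(2d)}\le s$. Fix such an outcome. By (7) we may assume $\varsigma\le10^{-3}$. Then $\theta_0\in\mathcal S$, with $|y_0|\le\varsigma$, $||v_0|-1|\le2\varsigma$, $|\phi_0|\le3\varsigma$ and $\|o_0-\psi(\phi_0)\|_\infty\le4\varsigma$.

**Step 4: angle and radius.** As long as $\theta_k$ has phase $\phi_k$, define

$$X_k^\phi=\operatorname{Arg}(1+N_k^v/\bar v_k),\qquad X_k^r=|\bar v_k+N_k^v|-|\bar v_k|,\qquad\phi_{k+1}=\phi_k+ay_k+X_k^\phi.$$

Let $T$ be the first $k$ at which $\theta_k$ does not have phase $\phi_k$. Set $X_k^\phi=X_k^r=0$ for $k\ge T$. For $k<T$ we have $|\bar v_k|\ge\frac12$, $v_{k+1}=|v_{k+1}|e^{i\phi_{k+1}}$, and

$$|v_{k+1}|-1=(1-a)(|v_k|-1)+X_k^r.\tag{10}$$

Both $|X_k^\phi|$ and $|X_k^r|$ are at most $2\pi|N_k^v|$, so their conditional subgaussian norms are at most $C\varsigma$.

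The variable $X_k^r$ differs from the radial component of $N_k^v$ by at most $|N_k^v|^2$. Its conditional mean is therefore at most $C(\mu\varsigma+\varsigma^2)$ in absolute value.

If $N_k^v$ is replaced by its isotropic Gaussian part, $X_k^\phi$ has conditional mean zero by reflection symmetry. The map $N\mapsto\operatorname{Arg}(1+N/\bar v_k)$ is bounded by $\pi$ and is 4-Lipschitz on $|N|\le\frac14$. Hence

$$\big|\mathbb E[X_k^\phi\mid\text{past}]\big|\le Ch/R+Ce^{-c/\varsigma^2}\le\mu\varsigma/8.\tag{11}$$

The last step uses $h/R\le c_0\mu\varsigma$ and $\varsigma^{-2}\ge c\,C_0\log(2/\mu)$.

**Step 5: the run stays in $\mathcal S$.** Consider the sequences $\pm\mu\varsigma+N^y$, $X^\phi$, $X^r$, and the coordinates of $N^o$. By (7) and $\mu^2\le2a$, all their conditional means are at most $Ca/\Gamma\le a/200$ in absolute value. Let $\mathcal E$ be the event that each of these sequences $X$ satisfies

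$$\Big|\sum_{l\le i<k}X_i\Big|\le\frac{1+a(k-l)}{100}\qquad\text{for all }0\le l<k\le K^*.$$

By the Azuma inequality for subgaussian differences, each condition fails with probability at most

$$2\exp\Big(-c\,\frac{(1+a(k-l))^2}{(k-l)\varsigma^2}\Big)\le2e^{-ca/\varsigma^2}.$$

There are at most $C(K^*)^3$ conditions. Using (7), $K^*\le\Gamma^2/\mu^2$ and $\Gamma^2\ge C_0\log(2/\mu)$, we get $\mathbb P(\mathcal E^c)\le e^{-c\Gamma^2}$.

Assume $\mathcal E$ and let $1\le k\le\min\{T,K^*\}$. Put $\pi_0=(1-a)^{k-1}$, and $\pi_l=a(1-a)^{k-1-l}$ for $1\le l<k$. These weights sum to one, they satisfy $\sum_l\pi_l\,a(k-l)\le1$, and

$$\sum_{i<k}(1-a)^{k-1-i}X_i=\sum_{l<k}\pi_l\sum_{l\le i<k}X_i.$$

Each such discounted sum is therefore at most $0.02$ in absolute value. By (9) and (10), $|y_k|\le0.03$ and $||v_k|-1|\le0.03$, and the same holds at all earlier times. It follows that $|\phi_k-\phi_l|\le0.01+0.04\,a(k-l)$, and in particular $|\phi_k|\le K^*$. Finally,

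$$o_k-\psi(\phi_k)=(1-a)^k\big(o_0-\psi(\phi_0)\big)+\sum_{i<k}(1-a)^{k-1-i}N_i^o+\sum_{l<k}\pi_l\big(\psi(\phi_l)-\psi(\phi_k)\big).$$

Since each $\psi_j$ is 1-Lipschitz, this vector has sup norm at most $0.01+0.02+0.05<\frac15$. So $\theta_k$ has phase $\phi_k$. We conclude that $T>K^*$ on $\mathcal E$.

**Step 6: the test.** The test outputs the sign of $\phi+y$ at $\theta_K$, and an arbitrary answer if $\theta_K\notin\mathcal S$. On $\mathcal E$, the terms $ay_k$ cancel and

$$\phi_K+y_K=\phi_0+y_0\pm K\mu\varsigma+\sum_{k<K}\big(X_k^\phi+N_k^y\big).$$

We have $|\phi_0+y_0|\le4\varsigma\le K\mu\varsigma/4$. By Step 3 and (11), each summand has conditional mean at most $\mu\varsigma/4$ in absolute value and conditional subgaussian norm at most $C\varsigma$. By the Azuma inequality, the test errs on either dataset with probability at most $e^{-cK\mu^2}+e^{-c\Gamma^2}$. Since $C_0\le K\mu^2\le\Gamma^2$, this is at most $p:=e^{-cK\mu^2/2}\le\frac14$.

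Data processing through the test gives

$$R_\alpha\ge\mathrm{KL}\ge(1-2p)\log\frac{1-p}p\ge c_0K\mu^2,$$

after decreasing $c_0$ if necessary. ∎
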